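\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{Sum-networks of any rational capacity with few sources and terminals: construction and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sum-network, every terminal must compute the finite field sum of all the source messages. Every positive rational $p/q$ is the capacity of some sum-network, but the known general constructions use on the order of $q^2$ sources and terminals in the worst case. Let $L=q/p\ge 1$. We show that the least number of sources needed for capacity exactly $p/q$ is $\Theta(L)$, however large $p$ and $q$ are, and that the same holds for the least number of terminals. For $L\ge2$, both numbers lie between $2.5L-4.5$ and $4L$. These two upper bounds use different networks. A further construction has $O(L\log 2L+L\sqrt{\log 2p})$ sources and terminals at the same time. For networks with a single layer of bottleneck edges, we prove that the first term is necessary and that a polylogarithmic dependence on $q$ cannot be avoided. Our networks have capacity $p/q$ over every finite field, with nonlinear codes allowed, and linear codes attain it.
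\end{abstract}

\section{Introduction}

A sum-network is a directed acyclic network with error-free links in which each terminal wants the sum of independent messages held by the sources. Its capacity is the supremum of the number of sums that can be delivered per use of the network. If there are only two sources or only two terminals, a path between every source and every terminal guarantees rate one \cite{ramamoorthy08}. This fails with three of each \cite{ramamoorthyL13}, and in general the solvability problem is at least as hard as that of multiple unicast \cite{raiD12}. It is therefore natural to ask how the numbers of sources and terminals restrict the possible capacities.

Rai and Das \cite{raiD13} proved that every positive rational $p/q$ is a capacity. Their network has $q(2q-1)$ sources and one more terminal, and they asked whether fewer suffice. Tripathy and Ramamoorthy \cite{tripathyR14}, whose work is the closest to ours, built sum-networks from undirected graphs. They proved an upper bound on the capacity, matched it under a feasibility condition, and obtained smaller networks for many values of $p/q$. Their method still needs at least $q$ sources and terminals when $p/q$ is in lowest terms, and at least $2q(q-1)$ when $p=1$ (see Section \ref{sec:comp}).

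Smaller networks for particular values appear in \cite{dasR15}, and the values $k/(k+1)$ occur with three sources or three terminals \cite{rai13capacity}. Later work replaced graphs by incidence structures \cite{tripathyR15,tripathyR18} and studied the role of the field characteristic \cite{tripathyR18,dasR16}. To our knowledge, no bound better than $O(q^2)$ was available for all $p/q$, even for the number of sources alone. In the other direction, a coding scheme of Rai, Dey and Shenvi \cite{raiDS09} shows that a capacity $p/q<1$ requires at least $2q/p$ sources and as many terminals.

We show that the ratio $q/p$ gives the correct order for each of these two numbers. Throughout, $p$ and $q$ are positive integers, $L=q/p$, and logarithms are to base two.

\subsection{Main Contributions}
\noindent $\bullet~$ For $L\ge2$ we construct a sum-network of capacity exactly $p/q$ with fewer than $4L$ sources, and another with fewer than $4L$ terminals. Every rational greater than $1/2$ is obtained with at most $14$ sources, and also with at most $14$ terminals (Theorem \ref{thm:main}(a)).

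\noindent $\bullet~$ Every sum-network of capacity $p/q$ has at least $2.5L-4.5$ sources and as many terminals (Theorem \ref{thm:general}). Thus the preceding bounds have the optimal order. This also improves the constant in \cite{raiDS09} for large $L$.

\noindent $\bullet~$ For $L\ge1$ we construct a single network of capacity $p/q$ with $O(L\log 2L+L\sqrt{\log 2p})$ sources and terminals (Theorem \ref{thm:main}(b)). For capacity $1/q$ the bound is $(1+o(1))\,q\log q$. For bounded $L$ it is $O(\sqrt{\log 2q})$.

\noindent $\bullet~$ Our networks, like those of \cite{raiD13,tripathyR14,tripathyR18}, have one layer of bottleneck edges. Within this class, the larger of the two counts must be $\Omega(L\log L)$ (Theorem \ref{thm:layer}). So our bound has the optimal order in this class when $L\ge9$ and $\log p\le(\log L)^2$. In the same class, the larger count must be at least $\frac12(\log q)^{1/3}$ for all but $\sqrt q$ of the numerators $p<q$ (Theorem \ref{thm:count}).

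Section \ref{sec:setup} fixes the model. Section \ref{sec:constr} presents the constructions and determines their capacity, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:comp} compares the results with earlier ones, and Section \ref{sec:conclusions} lists what remains open.

\section{Problem formulation}
\label{sec:setup}
We use the model of \cite{tripathyR14}. A sum-network is a directed acyclic multigraph with a set $S$ of sources, which have no incoming edges, and a set $T$ of terminals, which have no outgoing edges. Fix a finite field $\mathcal A$. In an $(r,l)$ code, source $s$ holds a message $X_s\in\mathcal A^r$. Each edge carries an element of $\mathcal A^l$, computed from the message or the incoming values at its tail. For $D\subseteq S$ write
\[
\Sigma(D)=\sum_{s\in D}X_s .
\]
Every terminal must recover $\Sigma(S)$ for all values of the messages. The capacity is the supremum of $r/l$ over all such codes, linear or not. In entropy calculations the messages are independent and uniform, and the unit is one symbol of $\mathcal A$. We write $[n]=\{1,\dots,n\}$.

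Suppose that every edge is replaced by $\alpha$ parallel copies. An $(r,l)$ code for the new network is the same as an $(r,\alpha l)$ code for the old one. Since any code can be repeated $\alpha$ times, this \emph{replication} multiplies the capacity by exactly $\alpha$.

A \emph{one-layer network} has a set $\mathcal B$ of disjoint \emph{bottleneck} edges. Each source $s$ is \emph{attached} to a set $B(s)\subseteq\mathcal B$ by edges to their tails. Each terminal $t$ is attached to a set $B(t)\subseteq\mathcal B$ by edges from their heads. There is a \emph{direct edge} $(s,t)$ whenever $B(s)\cap B(t)=\emptyset$. Other direct edges are optional, and are absent from our constructions unless we say otherwise. Replications of such networks are also called one-layer networks.

Let $A_i$ be the set of sources attached to bottleneck $i$, and let $\phi_i$ be the value that it carries. Thus $\phi_i$ depends only on the messages in $A_i$. For $J\subseteq\mathcal B$ put $\phi_J=(\phi_i)_{i\in J}$, $A_J=\bigcup_{i\in J}A_i$ and $A^J=\bigcap_{i\in J}A_i$. Inclusion--exclusion gives
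\begin{equation}
\label{eq:ie}
\Sigma(A_J)=\sum_{\emptyset\ne J'\subseteq J}(-1)^{|J'|+1}\,\Sigma(A^{J'}),
\end{equation}
and for $J\neq\emptyset$ the same identity holds with unions and intersections exchanged.

If $r\le l$, all edges other than the bottlenecks can simply forward their input. A code is then described by the functions $\phi_i$. Terminal $t$ succeeds as soon as it can compute $\Sigma(A_{B(t)})$, because the remaining messages reach it on direct edges.

\section{Construction and capacity of two families of sum-networks}
\label{sec:constr}
In \cite{tripathyR14}, every vertex and every edge of a graph receives its own source and its own terminal. We let one source, or one terminal, serve many parts of the network. The number of bottlenecks can then grow with the denominator $q$ while the number of sources or terminals stays small. The three claims in this section are proved in the Appendix.

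\subsection{Construction 1}
Assume that $L\ge2$, and let $\Delta=\lceil 2L\rceil-2$. In an edge-colored graph, call a color \emph{present} at a vertex if an incident edge has that color.

\begin{claim}
\label{claim:graph}
There are a nonempty simple bipartite graph $\widetilde G=(\widetilde V,\widetilde E)$, a coloring of $\widetilde E$ with $2\Delta$ colors, and integers $m_e(v)\ge0$ for $v\in e\in\widetilde E$, with the following properties.
\begin{enumerate}
\item[(a)] Edges with a common endpoint have different colors. The color of $e$ is the only color present at both ends of $e$.
\item[(b)] $m_e(u)+m_e(v)=p$ for each edge $e=\{u,v\}$, and $\sum_{e\ni v}m_e(v)=q-p$ for each vertex $v$.
\end{enumerate}
\end{claim}

Part (a) says that the coloring is a strong edge coloring. Part (b) is a rescaled form of the feasibility condition of \cite{tripathyR14}. It implies $p|\widetilde E|=(q-p)|\widetilde V|$, that is,
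\begin{equation}
\label{eq:density}
|\widetilde V|+|\widetilde E|=L|\widetilde V|.
\end{equation}

Take one bottleneck for each vertex, so that $\mathcal B=\widetilde V$. Consider two indexed families of subsets of $\widetilde V$.
\begin{enumerate}
\item $\mathcal F_1$ consists of all singletons and all edges.
\item $\mathcal F_2$ consists of the two sides of the bipartition and, for each color, the set of vertices at which it is present.
\end{enumerate}
The one-layer network $G_S$ has a source attached to each member of $\mathcal F_2$ and a terminal attached to each member of $\mathcal F_1$. The network $G_T$ has a source for each member of $\mathcal F_1$ and a terminal for each member of $\mathcal F_2$. So $G_S$ has $2\Delta+2$ sources and $G_T$ has $2\Delta+2$ terminals. Both networks have the following properties.
\begin{enumerate}
\item[(P1)] $A_v$ consists of distinct sources $y_v$ and $x_e$, $e\ni v$. For each edge $e=\{u,v\}$ we have $A_u\cap A_v=\{x_e\}$.
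\item[(P2)] Each $B(t)$ is partitioned into members $J$ of $\mathcal F_1$ whose sets $A_J$ are pairwise disjoint. Every member of $\mathcal F_1$ is a part for some terminal.
\end{enumerate}

In $G_S$, let $y_v$ be the source of the side containing $v$, and let $x_e$ be the source of the color of $e$. Then (P1) follows from Claim \ref{claim:graph}(a), and (P2) is immediate.

In $G_T$, let $y_v$ and $x_e$ be the sources of $\{v\}$ and $e$. Then (P1) is immediate. For (P2), partition a side into singletons, which are pairwise nonadjacent. Partition the set belonging to a color into the edges of that color. These edges are disjoint. No edge joins two of them, since by Claim \ref{claim:graph}(a) it would also have that color.

\subsection{Construction 2}
Assume that $L\ge9$. This construction has two parts. A \emph{core} of about $\log L$ bottlenecks forces every other bottleneck to be almost full. A \emph{chain} of $O(\log 2p)$ bottlenecks then adjusts the capacity to its exact value.

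Let $b$ be the least positive integer with $2^b-1\ge bL$, and put
\[
F=\lfloor bL\rfloor,\qquad \Lambda=(b+1)L-F .
\]
Then $L\le\Lambda<L+1$, and $p\Lambda$ is an integer. List the subsets of $[b]$ in order of nondecreasing size as $J_0,J_1,\dots,J_{2^b-1}$, with $J_0=\emptyset$ and $J_i=\{i\}$ for $i\in[b]$. Note that $J_{j'}\subseteq J_j$ implies $j'\le j$.

The chain comes from the following version of the binary method for addition chains \cite{knuth}.

\begin{claim}
\label{claim:chain}
There is a triangle-free directed graph on $[M]$, with $M\le4\log 2p$, in which every arc $u\to v$ has $v-u\in\{1,2\}$, and in which the integers defined by
\begin{equation}
\label{eq:P}
P_v=1+\sum_{u\to v}P_u
\end{equation}
satisfy $P_M=p$.
\end{claim}

Let $f_v\in[0,1)$ be the fractional part of $P_v\Lambda$. Then $pf_v$ is an integer and $f_M=0$. Define
\begin{equation}
\label{eq:c}
c_v=\Lambda-f_v-\sum_{u\to v}(1-f_u).
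\end{equation}
Let $k=5\lceil\sqrt{\log 2p}\,\rceil$. The \emph{window} of $v\in[M]$ is the set of residues of $v-4,\dots,v$ modulo $k$. Partition $[M]$ into \emph{columns} by putting $v$ and $v'$ together when $\lceil v/k\rceil=\lceil v'/k\rceil$ and $v\equiv v'\pmod 5$.

\begin{claim}
\label{claim:param}
(a) $b\le1+2\log L$, and $b=(1+o(1))\log L$ as $L\to\infty$.
(b) Each $c_v$ is an integer, and $b<c_v\le\lceil L\rceil\le F$.
(c) There are at most $k$ columns. Distinct vertices in a column have disjoint windows.
\end{claim}

The one-layer network $G_{ST}$ has core bottlenecks $1,\dots,b$ and chain bottlenecks $g_1,\dots,g_M$. In its description, $R$ ranges over the residues modulo $k$ and $C$ ranges over the columns.

\noindent\underline{\it Sources}
\begin{enumerate}
\item $s_j$, for $j\in[F]$, is attached to $J_j$.
\item $s_{R,j}$, for $0\le j<\lceil L\rceil$, is attached to $J_j$ and to every $g_v$ with $v\equiv R$ and $j<c_v$.
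\item $z_R$ is attached to every $g_v$ such that $v\equiv R$, or $u\equiv R$ for some arc $u\to v$.
\end{enumerate}
\noindent\underline{\it Terminals}
\begin{enumerate}
\item $t_j$, for $j\in[F]$, is attached to $J_j$.
\item $t_{C,j}$, for $0\le j<\lceil L\rceil$, is attached to $J_j$ and to every $g_v$ with $v\in C$.
\item $t'_{C,d}$, for $d\in\{1,2\}$, is attached to $g_u$ and $g_v$ for every arc $u\to v$ with $v\in C$ and $v-u=d$.
\end{enumerate}
\noindent\underline{\it Optional direct edges}

If $s_{R,j'}$ is attached to no $g_v$ with $v\in C$, then it has a direct edge to every terminal $t_{C,j}$.

\smallskip
We call $R$ the \emph{label} of $s_{R,j}$ and of $z_R$, and we read labels modulo $k$. The sources attached to $g_v$, or to $g_u$ for an arc $u\to v$, have labels in the window of $v$. This gives two properties.
\begin{enumerate}
\item[(Q1)] For each arc $u\to v$ we have $A_{g_u}\cap A_{g_v}=\{z_u\}$.
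\item[(Q2)] The sets $A_{g_v}$, $v\in C$, are pairwise disjoint. So are the sets $A_{g_u}\cup A_{g_v}$ for the arcs used by one terminal $t'_{C,d}$.
\end{enumerate}
Indeed, $v-4,\dots,v$ are distinct modulo $k$, and the ends of an arc have no common in-neighbor. This proves (Q1). Property (Q2) follows from Claim \ref{claim:param}(c).

\begin{example}
For $p/q=5/47$ we have $b=6$, $F=56$ and $\Lambda=9.8$. The chain has arcs $1\to2$, $1\to3$, $2\to4$ and $3\to4$. Hence $(P_v)=(1,2,2,5)$, $(f_v)=(0.8,0.6,0.6,0)$, and every $c_v$ equals $9$.
\end{example}

\subsection{Upper bound on the capacity}
Fix any $(r,l)$ code for one of these networks. The first lemma extends the partial sum argument of \cite[Lemmas 1 and 2]{tripathyR14} to a subset of the bottlenecks seen by a terminal.

\begin{lemma}
\label{lem:partial}
Let $J\subseteq B(t)$ and $D\subseteq S$. Suppose that no source in $D\cap A_J$ has a direct edge to $t$ or is attached to a bottleneck in $B(t)\setminus J$. Then, on inputs that vanish outside $D$, the value $\phi_J$ determines $\Sigma(A_J)$.
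\end{lemma}
\begin{proof}
Take two such inputs with the same $\phi_J$. In both, replace the messages outside $A_J$ by zero. This changes neither $\phi_J$ nor $\Sigma(A_J)$, and $\Sigma(A_J)$ is now the total sum. The other bottlenecks and the direct edges seen by $t$ depend only on messages that are zero. Hence $t$ receives the same values in both cases, and the two sums are equal.
\end{proof}

Because sources are reused, a count over all the bottlenecks at once is no longer tight. We instead measure how much each bottleneck reveals about each source.

\begin{lemma}
\label{lem:info}
(a) If $U_1,\dots,U_n$ are independent, then $H(\Phi)\ge\sum_jI(\Phi;U_j)$ for any discrete random variable $\Phi$.

(b) Suppose that $A_i\cap A_j=\{s\}$, and that $\phi_J$ determines $\Sigma(A_J)$ for $J=\{i\}$, $\{j\}$ and $\{i,j\}$. Then
\[
I(\phi_i;X_s)+I(\phi_j;X_s)\ge r .
\]
\end{lemma}
\begin{proof}
By independence, $I(\Phi;U_j\mid U_1,\dots,U_{j-1})\ge I(\Phi;U_j)$. The chain rule gives (a).

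In (b), the pair $(\phi_i,\phi_j)$ determines $X_s=\Sigma(A_i)+\Sigma(A_j)-\Sigma(A_i\cup A_j)$. Given $X_s$, the values $\phi_i$ and $\phi_j$ are functions of disjoint sets of messages, so they are conditionally independent. Therefore
\begin{align*}
r&=H(\phi_i,\phi_j)-H(\phi_i\mid X_s)-H(\phi_j\mid X_s)\\
&\le I(\phi_i;X_s)+I(\phi_j;X_s).\qedhere
\end{align*}
\end{proof}

\begin{theorem}
\label{thm:upper}
Every $(r,l)$ code for $G_S$ or $G_T$ (where $L\ge2$), or for $G_{ST}$ (where $L\ge9$), has $r/l\le p/q$.
\end{theorem}
\begin{proof}
Consider first $G_S$ or $G_T$. By (P2) and Lemma \ref{lem:partial} with $D=S$, the value $\phi_J$ determines $\Sigma(A_J)$ for every $J\in\mathcal F_1$. The sum $\Sigma(A_v)$ and the messages $X_{x_e}$, $e\ni v$, are independent and uniform, because the sum contains $X_{y_v}$. Lemma \ref{lem:info}(a) gives
\[
l\ge r+\sum_{e\ni v}I(\phi_v;X_{x_e}).
\]
Sum this over $v$, and apply (P1) and Lemma \ref{lem:info}(b) to each edge. We get $l|\widetilde V|\ge r(|\widetilde V|+|\widetilde E|)$, so $l/r\ge L$ by \eqref{eq:density}.

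Now consider $G_{ST}$. Put
\[
\omega(v,u)=\frac{I(\phi_{g_v};X_{z_u})}{r},\qquad \delta=(b+1)\Big(\frac lr-L\Big).
\]
By (Q2), Lemma \ref{lem:partial} applies with $D=S$ to each set $\{g_v\}$, using a terminal $t_{C,0}$. It also applies to $\{g_u,g_v\}$ for each arc, using a terminal $t'_{C,d}$. So (Q1) and Lemma \ref{lem:info}(b) give
\begin{equation}
\label{eq:arc}
\omega(u,u)+\omega(v,u)\ge1\quad\text{for every arc }u\to v.
\end{equation}

Next fix $v$, and let $C$ be its column. Set the messages outside $D=\{s_1,\dots,s_F\}\cup A_{g_v}$ to zero, and keep the others independent and uniform. This does not change any $\omega(v,u)$. Let $\Phi=(\phi_1,\dots,\phi_b,\phi_{g_v})$ and
\[
\mathcal K=\{J_j:j\in[F]\}\cup\{J_j\cup\{g_v\}:0\le j<c_v\}.
\]
The family $\mathcal K$ is closed under taking nonempty subsets. Apply Lemma \ref{lem:partial} to $J_j$ with terminal $t_j$, and to $J_j\cup\{g_v\}$ with terminal $t_{C,j}$. Its hypothesis holds by (Q2), and because no source in $D$ has an optional direct edge to these terminals. Thus $\Phi$ determines $\Sigma(A_J)$ for all $J\in\mathcal K$. By inclusion--exclusion it also determines $\Sigma(A^J)$ for all $J\in\mathcal K$.

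For each $s\in D$, the set $B(s)\cap([b]\cup\{g_v\})$ belongs to $\mathcal K$. Let $U_J$ be the sum of the messages in $D$ for which this set equals $J$. Then
\[
\Sigma(A^J)=\sum_{J'\in\mathcal K,\ J'\supseteq J}U_{J'},
\]
so $\Phi$ determines every $U_J$, by downward induction on $|J|$.

Each of the $F+c_v$ sums $U_J$ contains a message $X_{s_j}$ or $X_{s_{v,j}}$ that occurs in no other. Hence these sums, together with $X_{z_v}$ and the $X_{z_u}$ for $u\to v$, are independent and uniform. Since $\Phi$ includes $\phi_{g_v}$, Lemma \ref{lem:info}(a) yields
\[
(b+1)\frac lr\ge F+c_v+\omega(v,v)+\sum_{u\to v}\omega(v,u).
\]
The left side equals $F+\Lambda+\delta$. Substituting \eqref{eq:c} and \eqref{eq:arc}, we obtain
\[
\omega(v,v)-f_v\le\delta+\sum_{u\to v}\big(\omega(u,u)-f_u\big).
\]
By \eqref{eq:P} and induction on $v$, it follows that $\omega(v,v)-f_v\le P_v\delta$. At $v=M$ this reads $0\le\omega(M,M)\le p\delta$. Hence $l/r\ge L$.
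\end{proof}

\subsection{Achievability scheme}
We now give linear codes with $r=p$ and $l=q$.

\subsubsection{Linear network code for Construction 1}
We use the encoding of \cite{tripathyR14}. Bottleneck $v$ carries $\Sigma(A_v)$. For each edge $e=\{u,v\}$, the $p$ coordinates of $X_{x_e}$ are divided so that $u$ carries $m_e(u)$ of them and $v$ carries the other $m_e(v)$. By Claim \ref{claim:graph}(b), each bottleneck carries $q$ symbols.

\subsubsection{Linear network code for Construction 2}
Put $Y_j=\Sigma(A^{J_j})$ for $j\in[F]$. We assign each coordinate of each $Y_j$ to one core bottleneck in $J_j$, with at most $q$ coordinates per bottleneck. By Hall's theorem, this is possible if every nonempty $U\subseteq[b]$ contains at most $L|U|$ of the sets $J_1,\dots,J_F$. For $|U|<b$, the minimality of $b$ gives $2^{|U|}-1<L|U|$. For $U=[b]$ we have $F\le bL$. So the assignment exists.

Core bottleneck $i$ carries the coordinates assigned to it. This leaves $n_i\ge0$ unused symbols, where
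\[
\sum_{i=1}^bn_i=bq-Fp=p(\Lambda-L)<p .
\]
It fills them with the first $n_i$ coordinates of $W_i$, the sum of the messages of all sources $s_{R,j}$ attached to $i$.

Put $Y_{v,j}=\Sigma(A^{J_j\cup\{g_v\}})$. Chain bottleneck $g_v$ carries
\begin{enumerate}
\item $Y_{v,j}$ for $0\le j<c_v$, except for the first $n_i$ coordinates of $Y_{v,i}$ for each $i\in[b]$,
\item the first $pf_v$ coordinates of $X_{z_v}$, and
\item the last $p(1-f_u)$ coordinates of $X_{z_u}$ for each arc $u\to v$.
\end{enumerate}
Since $c_v>b$, equation \eqref{eq:c} shows that this is $p\Lambda-\sum_in_i=q$ symbols. Every bottleneck uses only sources attached to it.

\begin{theorem}
\label{thm:achiev}
With these encodings, every terminal of $G_S$, $G_T$ and $G_{ST}$ recovers the sum, over every finite field.
\end{theorem}
\begin{proof}
We show that each terminal $t$ can compute $\Sigma(A_{B(t)})$. In $G_S$ and $G_T$, the bottlenecks at the ends of $e=\{u,v\}$ give
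\[
\Sigma(A_u\cup A_v)=\Sigma(A_u)+\Sigma(A_v)-X_{x_e}.
\]
So $t$ can compute $\Sigma(A_J)$ for each part $J$ in (P2), and add the results.

In $G_{ST}$, terminal $t'_{C,d}$ proceeds in the same way. For each of its arcs it receives $\Sigma(A_{g_u})=Y_{u,0}$, $\Sigma(A_{g_v})=Y_{v,0}$ and all of $X_{z_u}$. It then uses (Q1) and (Q2). Terminal $t_j$ receives all of $Y_{j'}$ whenever $\emptyset\ne J_{j'}\subseteq J_j$, and applies \eqref{eq:ie}.

Terminal $t_{C,j}$ also receives these $Y_{j'}$. By (Q2), the terms of \eqref{eq:ie} that involve two of its chain bottlenecks vanish. It remains to compute $\sum_{v\in C}Y_{v,j'}$ for each $J_{j'}\subseteq J_j$.

If $j'\ge c_v$ then $Y_{v,j'}=0$. Indeed, a source that contributes to it would be some $s_{v,j''}$ with $j''<c_v$ and $J_{j'}\subseteq J_{j''}$, which is impossible. Hence the only missing values are the first $n_i$ coordinates of $\sum_{v\in C}Y_{v,i}$, for $i\in J_j$. The terminal receives these coordinates of $W_i$. By (Q2), the difference $W_i-\sum_{v\in C}Y_{v,i}$ is the sum over those sources $s_{R,j''}$ that are attached to $i$ but to no $g_v$ with $v\in C$. Their messages arrive on direct edges, so the terminal can subtract them.
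\end{proof}

\subsection{Number of sources and terminals}
\begin{theorem}
\label{thm:main}
Let $p$ and $q$ be positive integers and let $L=q/p$. There are one-layer networks of the following sizes that, over every finite field, have capacity exactly $p/q$ and a linear $(p,q)$ code.
\begin{enumerate}
\item[(a)] If $L\ge2$, one network has $2\lceil 2L\rceil-2<4L$ sources, and another has that many terminals. If $L<2$, one has at most $14$ sources and another has at most $14$ terminals.
\item[(b)] If $L\ge9$, one network has
\[
\max\{|S|,|T|\}\le bL+5(L+3)\big\lceil\sqrt{\log 2p}\,\big\rceil,
\]
where $b\le1+2\log L$ and $b=(1+o(1))\log L$. If $L<9$, the bound is $126+105\lceil\sqrt{\log 2p}\,\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $L\ge2$ in (a) and $L\ge9$ in (b), apply Theorems \ref{thm:upper} and \ref{thm:achiev}. The count in (a) is $2\Delta+2$. The network $G_{ST}$ has $F+k(\lceil L\rceil+1)$ sources and, by Claim \ref{claim:param}(c), at most $F+k(\lceil L\rceil+2)$ terminals.

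For smaller $L$, build the network for $p/(\alpha q)$ and replicate it $\alpha$ times. In (a), take $\alpha=\lceil2/L\rceil$, so that $2\le\alpha L<4$. In (b), take $\alpha=\lceil9/L\rceil$, so that $9\le\alpha L<18$ and $b\le7$.
\end{proof}

\section{Lower bounds on the number of sources and terminals}
\label{sec:lower}
In this section the finite field $\mathcal A$ is arbitrary but fixed.

\subsection{Arbitrary sum-networks}
The next proof uses a variant of the rate $2/3$ code of \cite{raiDS09}. The gain comes from averaging over all ways of grouping the sources, since no edge is heavily loaded in all of them.

\begin{theorem}
\label{thm:general}
Every sum-network of capacity $p/q$ has $\min\{|S|,|T|\}\ge2.5L-4.5$.
\end{theorem}
\begin{proof}
The capacity is positive, so every source has a path to every terminal. Call a message \emph{upstream} of an edge if its source is the tail of the edge or has a path to that tail.

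First take three messages $X_1,X_2,X_3\in\mathcal A^2$. Let $\lambda_1,\lambda_2,\lambda_3$ be the two coordinate maps of $\mathcal A^2$ and their sum. Any two of these maps determine a vector. Let each edge carry the sum of those of the three messages that are upstream of it, if there are any. If exactly $X_i$ and $X_j$ are upstream, with $i<j$, let it also carry $\lambda_h(X_i)$, where $h$ is the third index. Such an edge reveals $\lambda_h(X_j)$ as well.

Every node can compute what it must send or decode. This is clear at a source, at a node where one incoming edge already has all the upstream messages, and when these messages can be split into disjoint sets belonging to incoming edges. In the remaining case, two incoming edges have different pairs, say $\{X_1,X_2\}$ and $\{X_1,X_3\}$. They reveal $\lambda_3(X_1)$ and $\lambda_2(X_1)$, hence $X_1$, and hence the total sum. An edge with $j=0,1,2,3$ upstream messages carries $0,2,3,2$ symbols respectively, which equals $2j-\binom j2-\binom j3$.

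Now place at most two dummy messages, equal to zero, at one source, so that the number $m$ of messages is a multiple of three. For each partition of the messages into triples, take two fresh coordinates of every message and run the above code on each triple. The result is a linear code for the total sum. Let an edge have $a=xm$ upstream messages. Averaging over the partitions, the number of symbols that it carries per message coordinate is
\begin{align*}
&a-\frac{a(a-1)}{2(m-1)}-\frac{a(a-1)(a-2)}{6(m-1)(m-2)}\\
&\qquad\le a-\frac{a^2-a}{2m}-\frac{a^3-3a^2}{6m^2}\\
&\qquad\le m\Big(x-\frac{x^2}2-\frac{x^3}6\Big)+1 .
\end{align*}
On $[0,1]$, the cubic is largest at $x=\sqrt3-1$, where it equals $\sqrt3-4/3<0.4$. Thus $L\le0.4(|S|+2)+1$, which is the bound for $|S|$.

A sum-network has a linear $(r,l)$ code if and only if its reverse has one \cite{raiD12}, where the reverse is obtained by reversing all edges and exchanging sources with terminals. Building our code on the reverse network gives the bound for $|T|$.
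\end{proof}

\subsection{One-layer networks}
The two bounds of Theorem \ref{thm:main}(a) cannot hold in the same one-layer network when $L$ is large.

\begin{theorem}
\label{thm:layer}
Every one-layer network of capacity $p/q$ has
\[
\max\{|S|,|T|\}\ge\frac L4\Big\lfloor\frac{\log L}3\Big\rfloor .
\]
\end{theorem}
\begin{proof}
Let $N=\max\{|S|,|T|\}$ and $K=\lfloor(\log N)/3\rfloor$. Forwarding all messages has rate $1/N$, so $N\ge L$. We may therefore assume that $K\ge1$, and it suffices to construct a $(K,4N)$ code. We use only one copy of each replicated edge. We work over a large extension $\mathbb F$ of $\mathcal A$; expanding in a basis gives a code of the same rate over $\mathcal A$. Each bottleneck carries three parts.

\emph{Part 1.} We choose vectors greedily, as is done for multicast codes \cite{jaggi05}. Let $\ell=\lceil N/K\rceil$. Let $V_i\subseteq\mathbb F^T$ be the space of vectors supported on the terminals attached to $i$. For each bottleneck $i$ in turn, choose $\gamma_{i,1},\dots,\gamma_{i,\ell}\in V_i$ one at a time. At each moment, let $U_s$ be the span of the vectors chosen so far at the bottlenecks in $B(s)$. Choose the new vector outside every $U_s$ with $s\in A_i$ and $V_i\not\subseteq U_s$. This is possible when $|\mathbb F|>N$.

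With the final spaces $U_s$, let
\[
C_s=\{i\in B(s):V_i\not\subseteq U_s\}.
\]
Each $i\in C_s$ raised $\dim U_s$ by $\ell$. Hence $|C_s|\le N/\ell\le K$.

Given any vectors $u_s\in U_s$, write $u_s=\sum_{i\in B(s),\,j}\mu_{s,i,j}\gamma_{i,j}$. Bottleneck $i$ sends the $\ell$ vectors $\sum_{s\in A_i}\mu_{s,i,j}X_s$, which take $\ell K\le N+K$ symbols. Terminal $t$ combines the vectors it receives with the coefficients $\gamma_{i,j}(t)$ and obtains $\sum_su_s(t)X_s$. We specify the $u_s$ below.

\emph{Part 2.} Let $d_i$ be the number of sources $s$ with $i\in C_s$, so that $\sum_id_i\le KN$. For $d_i>0$ put $w_i=\lfloor N/d_i\rfloor$, and give $i$ its own $w_i$ points of $\mathbb F$, not shared with any other bottleneck. View $X_s$ as a polynomial of degree less than $K$. For each $s$ with $i\in C_s$, bottleneck $i$ sends the values of $X_s$ at its points. This takes at most $N$ symbols.

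\emph{Part 3.} Let $\mathcal J$ be the family of nonempty sets $J\subseteq\{i:d_i>0\}$ with $\sum_{i\in J}w_i<K$. For each $J\in\mathcal J$, every member of $J$ sends $\Sigma(A^J)$. Since $2^{-w_i}\le1/(w_i+1)\le d_i/N$, we have
\[
|\mathcal J|\le2^K\prod_{i:\,d_i>0}(1+2^{-w_i})\le2^Ke^{\sum_id_i/N}\le(2e)^K .
\]
Also $K(e/4)^K\le1/(e\ln(4/e))<1$. So this part takes at most $K(2e)^K\le8^K\le N$ symbols. The three parts together take at most $4N$.

\emph{Decoding.} From Part 3, terminal $t$ forms
\[
\sum_{J\in\mathcal J,\ J\subseteq B(t)}(-1)^{|J|+1}\Sigma(A^J)=\sum_s\kappa_{s,t}X_s,
\]
where the $\kappa_{s,t}$ are fixed scalars. For a source $s$, let $J^*=B(s)\cap B(t)$. There are four cases.
\begin{enumerate}
\item If $J^*=\emptyset$, then $t$ receives $X_s$ directly.
\item If $J^*\not\subseteq C_s$, then $U_s$ contains the unit vector at $t$.
\item If $J^*\subseteq C_s$ and $\sum_{i\in J^*}w_i\ge K$, then $t$ recovers $X_s$ from Part 2 by interpolation.
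\item Otherwise, all nonempty subsets of $J^*$ lie in $\mathcal J$, and so $\kappa_{s,t}=1$.
\end{enumerate}
Set $u_s(t)=1-\kappa_{s,t}$ in the second case and $u_s(t)=0$ in the others. Then $u_s\in U_s$. Part 1 corrects the coefficient of $X_s$ to one in the second case, and $t$ corrects it itself in the first and third cases.
\end{proof}

Combining this with Theorem \ref{thm:main}(b) gives the following.

\begin{corollary}
If $L\ge9$ and $\log p\le(\log L)^2$, the least value of $|S|+|T|$ over one-layer networks of capacity $p/q$ is $\Theta(L\log L)$. In particular, it is $\Theta(q\log q)$ for capacity $1/q$.
\end{corollary}

Finally, we show that for one-layer networks no bound in terms of $L$ alone can hold for both counts. The proof uses a crown reduction, a standard device in parameterized algorithms \cite{chorFJ04}.

\begin{theorem}
\label{thm:count}
One-layer networks with $\max\{|S|,|T|\}\le N$ have at most $2^{4N^3}$ different capacities in $(0,1)$. Hence, for each $q$ and all but at most $\sqrt q$ of the integers $0<p<q$, a one-layer network of capacity $p/q$ has $\max\{|S|,|T|\}\ge\frac12(\log q)^{1/3}$.
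\end{theorem}
\begin{proof}
We modify the network without changing the set of pairs $(r,l)$ with $r\le l$ for which a code exists. This preserves any capacity below one, since a code with $r>l$ would yield an $(l,l)$ code. For $r\le l$, one edge can carry a whole message. So an $\alpha$-fold replication can be replaced by an unreplicated network in which each bottleneck, with its attachments, occurs $\alpha$ times.

Say that bottleneck $i$ \emph{covers} $(s,t)$ if $i\in B(s)\cap B(t)$. Let $\Pi(\mathcal C)$ be the set of pairs covered by members of $\mathcal C\subseteq\mathcal B$. Choose $\mathcal C$ to maximize $|\mathcal C|-|\Pi(\mathcal C)|$. Comparison with $\mathcal B$ gives $|\mathcal C|\ge|\mathcal B|-N^2$.

For any $Q\subseteq\Pi(\mathcal C)$, at least $|Q|$ members of $\mathcal C$ cover some pair of $Q$. Otherwise, removing those members would increase the objective. By Hall's theorem, each pair $(s,t)\in\Pi(\mathcal C)$ can be given its own bottleneck in $\mathcal C$ that covers it.

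Replace $\mathcal C$ by direct edges for all the pairs in $\Pi(\mathcal C)$. The old network can simulate the new one by sending $X_s$ over the bottleneck given to $(s,t)$. The new network can simulate the old one, because a terminal formerly attached to $i\in\mathcal C$ now receives all the messages in $A_i$.

At most $N^2$ bottlenecks remain, and we can make it exactly $N^2$ by adding isolated ones. There are at most $N^2$ choices for $(|S|,|T|)$, at most $2^{N^2}$ for the direct edges, and at most $2^{2N^3}$ for the attachments. The product is at most $2^{4N^3}$. This is less than $\sqrt q$ when $N<\frac12(\log q)^{1/3}$.
\end{proof}

\section{Comparison with existing results}
\label{sec:comp}
Both constructions of \cite{tripathyR14} start from a simple graph on $n$ vertices and have $|T|\ge|S|$. The capacity established for them is $\alpha n/|S|$, and the network of \cite{raiD13} is a special case. If this value is $p/q$ in lowest terms, then $q$ divides $|S|$. If $p=1$, then
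\[
qn\le|S|\le n+\binom n2+1,
\]
which forces $n\ge2q-2$ and $|S|\ge2q(q-1)$. Theorem \ref{thm:main}(b) therefore reduces the size from quadratic to nearly linear in $q$ when $p=1$. It gives an exponential reduction when $L\ge1$ is bounded.

\begin{example}
For capacity $1/100$, the method of \cite{tripathyR14} needs at least $19800$ sources and as many terminals. In Theorem \ref{thm:main}(b) we have $b=10$, and at most $1515$ of each suffice.
\end{example}

\begin{example}
For $p=10^9$ and $q=10^{10}+1$, that method needs more than $10^{10}$ sources and terminals. The network $G_{ST}$ has at most $450$ of each. The network $G_S$ has $40$ sources, and Theorem \ref{thm:general} shows that at least $21$ are necessary.
\end{example}

\begin{example}
The networks given in \cite{tripathyR14} for $2/5$, $5/13$ and $8/23$ have $10$, $26$ and $24$ terminals. The corresponding networks $G_T$ have $8$, $10$ and $10$. This saving is paid for in sources, of which $G_T$ has $2^{\Delta+1}q$.
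\end{example}

Rai, Dey and Shenvi \cite{raiDS09} proved that a network in which every source is connected to every terminal has capacity at least $2/m$, where $m=\min\{|S|,|T|\}\ge2$. They expected this bound to be very loose. The code in Theorem \ref{thm:general} has rate at least $5/(2m+9)$, which is larger for $m\ge19$. On the other hand, Theorem \ref{thm:main}(a) gives networks with $m$ sources and capacity $4/(m+2)$ for every even $m\ge6$. So their bound can be improved by at most a factor of two, asymptotically.

\section{Conclusions and future work}
\label{sec:conclusions}
For every rational capacity $p/q\le1$, the least number of sources and the least number of terminals are both $\Theta(q/p)$. The two counts can be made small together at the cost of logarithmic factors. Three questions remain open. The first is the constant for sources or terminals alone, which asymptotically lies between $2.5$ and $4$. The second is the exponent of $\log q$ for one-layer networks with bounded $L$, which lies between $1/3$ and $1/2$. The third is whether Theorems \ref{thm:layer} and \ref{thm:count}, which we have proved only for one-layer networks, extend to all sum-networks.

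\section*{Appendix}
\noindent{\it Proof of Claim \ref{claim:graph}}.\\
We first build a multigraph satisfying (b) by spreading extra edges evenly around a cycle. This idea is familiar from constructions of balanced graphs of given density \cite{rucinskiV86}.

We have $\Delta\ge2$, and $\beta=2q-(\Delta+1)p$ satisfies $0<\beta\le p$. For $n\in\mathbb Z/p\mathbb Z$, let $\rho_n\in\{0,\dots,p-1\}$ be the residue of $n\beta$ modulo $p$. Then
\[
\epsilon_n=(\rho_{n-1}+\beta-\rho_n)/p\in\{0,1\}.
\]
Let $\mathcal H$ be the bipartite multigraph with vertices $a_n$ and $a'_n$ and the following labeled edges. There are $\Delta-2+\epsilon_n$ parallel edges between $a_n$ and $a'_n$, labeled $1,2,\dots$. There is also one edge between $a'_n$ and $a_{n+1}$, labeled $\Delta$. The labels at each vertex are distinct elements of $[\Delta]$.

On the edge labeled $\Delta$, give the share $\rho_n$ to $a'_n$ and the share $p-\rho_n$ to $a_{n+1}$. To reach a total of $q-p$, the vertex $a_n$ still needs $q-2p+\rho_{n-1}$, and $a'_n$ still needs $q-p-\rho_n$. Both numbers are nonnegative, and their sum is $(\Delta-2+\epsilon_n)p$. So the parallel edges, each worth $p$, can be divided to supply exactly these amounts. Thus $\mathcal H$ satisfies (b).

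Now let $\widetilde V=V(\mathcal H)\times\{0,1\}^\Delta$. For $\xi\in\{0,1\}^\Delta$, let $\xi^j$ be obtained by flipping every coordinate except the $j$th. For each edge of $\mathcal H$ with ends $u,v$ and label $j$, and for each $\xi$, join $(u,\xi)$ to $(v,\xi^j)$. Give this edge the color $(j,\xi_j)$ and the shares of the original edge.

Each edge at $u$ has exactly one copy at $(u,\xi)$. So $\widetilde G$ is bipartite, satisfies (b), and has distinct colors at each vertex. Every color present at $(u,\xi)$ has the form $(i,\xi_i)$. Since $\xi$ and $\xi^j$ agree only in coordinate $j$, the only color present at both $(u,\xi)$ and $(v,\xi^j)$ is $(j,\xi_j)$. This proves (a), which also excludes parallel edges.

\smallskip
\noindent{\it Proof of Claim \ref{claim:chain}}.\\
Start with the single vertex $1$, for which $P_1=1$. If $u$ is the current last vertex, we allow two steps.
\begin{enumerate}
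\item Add $u+1$ and the arc $u\to u+1$. Then $P_{u+1}=P_u+1$.
\item Add $u+1,u+2,u+3$, with arcs from $u$ to the first two and from the first two to $u+3$. Then $P_{u+3}=2P_u+3$.
\end{enumerate}
Neither step creates a triangle. Let $Q$ be three more than the value of $P$ at the last vertex. Initially $Q=4$. The first step adds one to $Q$, and the second doubles it.

We need $Q=p+3$. Its three leading binary digits form a number between $4$ and $7$, which we reach with at most four vertices in all. Each further digit costs one doubling and at most one increment, hence at most four vertices. Therefore
\[
M\le4+4\big(\lfloor\log(p+3)\rfloor-2\big)\le4\log 2p .
\]

\noindent{\it Proof of Claim \ref{claim:param}}.\\
(a) Since $L\ge9$, we have $b\ge6$. By the minimality of $b$,
\begin{equation}
\label{eq:b}
L>\frac{2^{b-1}-1}{b-1}\ge2^{(b-1)/2},
\end{equation}
so $b\le1+2\log L$. The asymptotic statement follows from this and $2^{b-1}\le bL<2^b$.

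(b) By \eqref{eq:P}, $f_v-\sum_{u\to v}f_u\equiv\Lambda\pmod1$. Hence $c_v$ is an integer. At most two arcs enter $v$, so $L-3<c_v\le\Lambda<L+1$. This gives $c_v\le\lceil L\rceil\le F$. It remains to see that $L\ge b+3$. For $b=6$ this is our assumption. For $b\ge7$, the middle term of \eqref{eq:b} is at least $b+3$.

(c) Write $k=5h$. Then $M\le4h^2\le hk$, so there are at most $5h=k$ columns. Two distinct vertices in a column differ by a nonzero multiple of five that is smaller than $k$ in absolute value. Since five divides $k$, their cyclic distance modulo $k$ is at least five. Their windows are therefore disjoint.

\end{document}
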